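# The Capacity–Power Function of Ligand-Gated Receptors Near Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-varying ligand concentration carries information to a cell's receptors, and also makes them dissipate energy. We study the resulting trade-off for $N$ finite-state receptors that obey detailed balance and whose binding rates are proportional to the concentration. The input may be any waveform in a fixed positive range, and there is no feedback. When the receptor states are observed, we give an explicit formula for the Shannon capacity at dissipated power $W$. The formula is asymptotically exact whenever $W/N\to0$, for any number of sensitive transitions. It implies that the least power needed for a small information rate $R$ is proportional to $R^3$, with a constant independent of $N$. By contrast, rapidly switched IID inputs always cost more than $kT$ per nat. For large populations of two-state receptors, the trade-off is Kepler's equation continued by a tangent line. We also find the exact low-power constant when only a function of the state, such as the ionic current, is observed, provided one level set of that function is connected.

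## I. Introduction

A cell learns about a ligand from the transitions of its receptors. Receptors that obey detailed balance dissipate nothing at equilibrium. To send a message, however, the concentration must change, and the receptors then lag behind it and produce entropy. It is natural to ask how many nats per second can be sent for a given power.

Eckford and Thomas [1] modeled a receptor as a finite-state Markov channel with intensity-driven transitions. For independent, identically distributed (IID) inputs and a vanishing time step, they showed that the information rate is a flux multiplied by a relative entropy. Extending [2], they identified the Shannon capacity when at most one transition between distinct states is sensitive to the input. That condition excludes the acetylcholine receptor and calmodulin. They cited capacity per unit energy as a motivation, and left partially observed states for future work.

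Several results relate information to energy. Eckford, Kuznets-Speck, Hinczewski and Thomas [3] found a minimum of $kT$ per nat in a reservoir model of molecular communication. Freitas, Harunari and Esposito [4] proved that entropy production is at least the mutual information when IID symbols are switched abruptly and held until the receiver relaxes. On the other hand, Landauer [5] argued that slow communication has no minimum cost, and Barato, Hartich and Seifert [6] showed that trajectory information rates can exceed entropy production.

Other work uses linear response. Lahiri, Sohl-Dickstein and Ganguli [7] related power, precision and speed through Fisher information and the thermodynamic friction of Sivak and Crooks [8]. Bryant and Machta [9] computed a frequency-dependent cost per bit for weak signals in linear Gaussian models, and Hessler, Eckford and Thomas [10] gave a Gaussian approximation for receptor populations. None of these works determines the capacity of a Markov receptor over all inputs of a given power.

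In this paper we determine that capacity when the power per receptor is small, for every ligand-gated receptor of the type in [1] that obeys detailed balance. We assume concentrations in a fixed positive range and no feedback. We first find the energy cost of the IID inputs of [1] (Theorem 1). Our main result is an explicit function $C_*(W)$, independent of $N$, such that the capacity of $N$ fully observed receptors satisfies
$$C_N(W)/C_*(W)\to1\qquad\text{as }W/N\to0$$
(Theorem 2). This covers both a single receptor at low power and a large population at any fixed power. The formula combines water-filling [11] with rare large pulses, as in the theory of capacity per unit cost [12]. Above a threshold power, the pulses make the Gaussian approximation incorrect even as $N\to\infty$. Finally, for fixed $N$ and $W\to0$, we find the capacity under partial observation, subject to a connectivity condition (Theorem 3).

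Section II describes the model. Section III gives the results, their interpretation and two examples. Section IV discusses limitations, and the longer proofs are in the Appendix.

## II. Model

### A. Physical model

A receptor has a finite set of states $\mathcal Y$, and in state $y$ it holds $n(y)$ ligand molecules. The states form a connected graph. Each edge $e=(y,y')$ is oriented so that $\Delta_e:=n(y')-n(y)\in\{0,1\}$.

At concentration $x$, the forward rate of $e$ is $q_ex^{\Delta_e}$ and the backward rate is $q'_e$, where $q_e,q_e'>0$. The sensitive transitions are therefore the binding steps $\mathcal S'=\{e:\Delta_e=1\}$, and we assume there is at least one. Let $a(y)$ be the sum of $q_e$ over the binding steps leaving $y$.

We assume *detailed balance*: there are weights $w_y>0$ with $w_yq_e=w_{y'}q'_e$ on every edge. The equilibrium law at concentration $x$ is then
$$\mu^x_y\propto w_y\,x^{n(y)}.\tag{1}$$

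The acetylcholine (ACh) and calmodulin models in [1] are of this form. For ACh, the rate tabulated there as $q_{21}=0.66$ must be given its detailed-balance value $2/3$.

### B. Master equation kinetics and dissipation

An input waveform is a measurable function $x(t)\in[x_{\mathsf L},x_{\mathsf H}]$, where $0<x_{\mathsf L}<x_{\mathsf H}$. The occupancy vector obeys $\dot p=pQ(x(t))$ with $p(0)=\mu^{x_{\mathsf L}}$, where $Q(x)=Q^0+xQ^1$ is the rate matrix.

The fluxes on $e=(y,y')$ are $j_e^+=p_yq_ex^{\Delta_e}$ and $j_e^-=p_{y'}q'_e$. In units of $kT$, one receptor dissipates power [13]
$$\sigma(t)=\sum_e(j_e^+-j_e^-)\log\frac{j_e^+}{j_e^-}.\tag{2}$$
Logarithms are natural. Detailed balance gives
$$\sigma=(\log x)\,\frac{d}{dt}(p\cdot n)-\frac d{dt}\sum_yp_y\log\frac{p_y}{w_y}.\tag{3}$$
Up to a bounded term, the dissipated energy is thus the chemical work done on the receptor by the ligand.

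Throughout, $c$ and $K$ denote positive constants that depend only on the receptor and the input range. Over one unit of time, every transition probability is at least $c$, whatever the input. Hence $p_y(t)\ge c$, and the state $Y(t)$ forgets its past at a uniform exponential rate. In particular, for deterministic $g$,
$$\operatorname{Var}\int g(t)\,a(Y(t))\,dt\le K\int g^2dt.\tag{4}$$

### C. Relaxation spectrum

Fix $x$, and let $j_e^0$ be the common value of $j_e^\pm$ at equilibrium. The operator $\mathcal G=-Q(x)$ is self-adjoint in $L^2(\mu^x)$, with
$$\langle g,\mathcal Gg\rangle=\sum_ej_e^0(g_y-g_{y'})^2.$$
Let $0<\gamma_1\le\gamma_2\le\cdots$ be its nonzero eigenvalues. Let $c_i$ be the coefficients of $\tilde n=n-\mu^x\cdot n$ in a corresponding orthonormal eigenbasis. Define
$$J(x)=\sum_ic_i^2\gamma_i,\qquad \zeta(x)=\sum_i\frac{c_i^2}{\gamma_i},\qquad \rho_x(\omega)=\frac1{J(x)}\sum_ic_i^2\gamma_i\frac{\omega^2}{\gamma_i^2+\omega^2}.\tag{5}$$
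Here $J=\langle n,\mathcal Gn\rangle=x\,\mu^x\cdot a$ is the flux through the sensitive edges that appears in [1]. The quantity $\zeta$ is the integrated autocovariance of $n$, which is the friction of [8].

The function $\rho_x$ is increasing and concave as a function of $\omega^2$. If $\Gamma$ bounds all the eigenvalues over the input range, then
$$\frac{\omega^2}{\Gamma^2+\omega^2}\le\rho_x(\omega)\le\frac{\zeta(x)}{J(x)}\,\omega^2.\tag{6}$$
Also $J\rho_x=\omega^2\langle\tilde n,\mathcal G(\mathcal G^2+\omega^2)^{-1}\tilde n\rangle$. Therefore $(1+\omega^{-2})\rho_x(\omega)$ extends to a positive continuous function on $[x_{\mathsf L},x_{\mathsf H}]\times[0,\infty]$, equal to $\zeta/J$ at $\omega=0$.

## III. Signal Transduction Under a Power Constraint

We first define the channel and find the cost of IID signaling. We then give the capacity formula, interpret it, and treat partial observation.

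### A. Communication model

*Input:* a random waveform $X$, chosen without feedback.

*Output:* the trajectories $\mathbf Y=(Y^1,\dots,Y^N)$ of $N$ identical receptors, which are independent given $X$.

*Cost:* the expected energy $\mathbb E\,N\!\int\sigma\,dt$.

As in [1], capacity is defined through mutual information. Call $(R,W)$ achievable if there are inputs with durations $\mathcal T\to\infty$ such that
$$\liminf\frac{I(X;\mathbf Y)}{\mathcal T}\ge R,\qquad\limsup\frac N{\mathcal T}\,\mathbb E\int_0^{\mathcal T}\sigma\,dt\le W.$$
Let $C_N(W)$ be the supremum of such $R$.

The function $C_N$ is concave, by time sharing. Indeed, concatenate independent inputs, separated by guard intervals at level $x_{\mathsf L}$. With a guard length depending only on $\varepsilon$ and $N$, each segment starts from a law that is at least $1-\varepsilon$ times the equilibrium law. The information in a segment, conditioned on its initial state, is linear in that law. By (3) and exponential forgetting, the energy changes by a bounded amount per segment. Now take long segments and let $\varepsilon\to0$.

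Since $C_N$ is also nondecreasing, for $W>0$ we have
$$C_N(W)=\inf_{\lambda\ge0}\,[\lambda W+V_N(\lambda)],\qquad V_N(\lambda):=\sup_{W\ge0}\,[C_N(W)-\lambda W].\tag{7}$$

Our upper bounds use the standard inequality $I(X;\mathbf Y)\le\mathbb E\,D(P_X\|P')$, where $P_x$ is the output law given $x$ and $P'$ is any reference law (see, e.g., [14]). Put
$$d(x\|b)=x\log(x/b)-x+b.$$
Suppose that under $P'$ each binding step $e=(y,y')$ is driven by a deterministic concentration $\hat b_e(t)$. The likelihood formula for jump processes then gives
$$D(P_x\|P')=N\int\sum_{e\in\mathcal S'}p_yq_e\,d(x\|\hat b_e)\,dt.\tag{8}$$
In particular, $C_N\le KN$.

### B. The cost of IID signaling

Let $r=x_{\mathsf H}/x_{\mathsf L}$, and define
$$\eta=\frac r{r-1}-\frac1{\log r}\in\left(\tfrac12,1\right).\tag{9}$$
For $e=(y,y')\in\mathcal S'$, let $b_e(p)$ be the point of $[x_{\mathsf L},x_{\mathsf H}]$ nearest to $j_e^-/(p_yq_e)$.

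**Lemma 1.** *For $x,b\in[x_{\mathsf L},x_{\mathsf H}]$,*
$$d(x\|b)\le\eta\,(x-b)\log(x/b),\tag{10}$$
*with equality at $(x,b)=(x_{\mathsf H},x_{\mathsf L})$. Moreover, for each $\varepsilon>0$ there is $K_\varepsilon$ such that, for all $\hat b_e\in[x_{\mathsf L},x_{\mathsf H}]$,*
$$\sum_{e\in\mathcal S'}p_yq_e\,d(x\|\hat b_e)\le(1+\varepsilon)\eta\,\sigma+K_\varepsilon\max_e|\hat b_e-b_e(p)|^2.\tag{11}$$

*Proof.* Put $t=\log(x/b)$. The ratio of $d(x\|b)$ to $(x-b)t$ is $(1-e^{-t})^{-1}-t^{-1}$. This is the mean of the density proportional to $e^{tz}$ on $0\le z\le1$, so it increases with $t$. This proves (10).

Moving $b$ toward $x$ decreases $(x-b)\log(x/b)$. Hence $p_yq_e\,d(x\|b_e(p))$ is at most $\eta$ times the $e$th term of (2). Finally,
$$d(x\|\hat b)=d(x\|b)+(x-b)\log(b/\hat b)+d(b\|\hat b).$$
Since $d(x\|b)\ge c(x-b)^2$, the right side is at most $(1+\varepsilon)d(x\|b)+K_\varepsilon(b-\hat b)^2$. This proves (11). ∎

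Now let the input be constant on slots of length $\Delta t$, with IID values of finitely supported law $P$ and mean $\bar x$. Following [1], put $\nu(x)=xP(x)/\bar x$.

**Theorem 1.** *As $\Delta t\to0$, the long-run information rate and power tend to*
$$R=NJ(\bar x)\,D(\nu\|P),\qquad W=NJ(\bar x)\,\big[D(\nu\|P)+D(P\|\nu)\big].\tag{12}$$
*The supremum of $R/W$ over nondegenerate $P$ is $\eta$.*

The expression for $R$ is that of [1, Theorem 2]. The symmetrized divergence in $W$ parallels the one found in [4] for slowly switched symbols.

*Proof.* At slot boundaries each receptor is a Markov chain with matrix $I+\Delta t\,Q(\bar x)+O(\Delta t^2)$. Its long-run law is $\mu^{\bar x}+O(\Delta t)$, and its state is independent of the next symbol. Taking $\hat b_e=\bar x$ in (8) bounds the limiting rate by
$$N(\mu^{\bar x}\cdot a)\,\mathbb E\,d(X\|\bar x)=NJD(\nu\|P).$$

For the lower bound, condition on the states $y^i$ at the start of a slot. A binding occurs in the slot with probability $X\Delta t\sum_ia(y^i)+O(\Delta t^2)$. Its indicator therefore carries $\Delta t\sum_ia(y^i)\,\mathbb E\,d(X\|\bar x)+o(\Delta t)$ nats about the symbol. The symbols are independent, so the sum of these contributions is a lower bound on $I(X;\mathbf Y)$.

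By (3), the limiting power is $N(\mu^{\bar x}\cdot a)\,\mathbb E[(X-\bar x)\log(X/\bar x)]$, which is the stated $W$. Inequality (10) gives $R\le\eta W$. The ratio tends to $\eta$ when $P$ is supported on $\{x_{\mathsf L},x_{\mathsf H}\}$ and $P(x_{\mathsf H})\to0$. ∎

### C. Shannon capacity at low power per receptor

Let $\psi(z)=z-1-\log z$ for $0<z<1$, and $\psi(z)=0$ for $z\ge1$. For $\lambda\ge\eta$, define
$$U_x(\lambda)=\frac1{2\pi}\int_0^\infty\psi\big(2\lambda\rho_x(\omega)\big)\,d\omega,\qquad V(\lambda)=\max_{x_{\mathsf L}\le x\le x_{\mathsf H}}U_x(\lambda),\tag{13}$$
and put
$$C_*(W)=\min_{\lambda\ge\eta}\,[\lambda W+V(\lambda)].\tag{14}$$

**Theorem 2.** *For every receptor and input range as in Section II,*
$$\frac{C_N(W)}{C_*(W)}\to1\qquad\text{as }\frac WN\to0,$$
*uniformly over $N\ge1$ and $W>0$. In particular, $C_N(W)\to C_*(W)$ as $N\to\infty$ for every fixed $W>0$.*

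We first record the size of $V$. Since $\int_0^1\psi(t^2)\,dt=4/3$, the upper bound in (6) gives
$$U_x(\lambda)\ge\frac{\sqrt2}{3\pi}\sqrt{\frac{J(x)}{\lambda\,\zeta(x)}}.\tag{15}$$
Since $\eta>1/2$, the lower bound in (6) shows that the integrand in (13) vanishes for $\omega>K/\sqrt\lambda$. By the continuity noted after (6), the ratio of the two sides of (15) tends to $1$ as $\lambda\to\infty$, uniformly in $x$. We also obtain
$$\frac c{\sqrt\lambda}\le V(\lambda)\le\frac K{\sqrt\lambda},\qquad C_*(W)\le K(W+W^{1/3}).\tag{16}$$

The theorem rests on two lemmas, proved in the Appendix. Both use the scales
$$s=\sqrt\lambda,\qquad\delta=(Ns)^{-1/2}.$$

**Lemma 2 (converse).** *For each $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that*
$$V_N((1+\varepsilon)\lambda)\le V(\lambda)+\varepsilon/s$$
*whenever $\lambda\ge(1+\varepsilon)\eta$ and $\delta\le\delta_0$.*

**Lemma 3 (achievability).** *For each $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that*
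$$V_N(\lambda)\ge V(\lambda)-\varepsilon/s$$
*whenever $\lambda\ge\eta$ and $\delta\le\delta_0$.*

*Proof of Theorem 2.* Fix a small $\varepsilon$, and let $\lambda$ attain the minimum in (14). If $W\le1$, then $c/\sqrt\lambda\le C_*(W)\le KW^{1/3}$, so $N\sqrt\lambda\ge c(N/W)^{1/3}$. If $W\ge1$, then $N\sqrt\lambda\ge cN/W$. Thus, when $W/N$ is small, Lemma 2 applies at $(1+\varepsilon)\lambda$. As $V$ is decreasing,
$$C_N(W)\le(1+\varepsilon)^2\lambda W+V(\lambda)+\varepsilon/\sqrt\lambda\le(1+K\varepsilon)C_*(W).$$

For the lower bound we treat every $\lambda\ge0$ in (7). Take $\delta_0$ from Lemma 3, which then applies for $\lambda\ge\lambda_1:=\max\{\eta,(N\delta_0^2)^{-2}\}$.

If $\lambda\ge(1-\varepsilon)\lambda_1$, put $\lambda'=\max\{\lambda,\lambda_1\}$. Since $V_N$ is nonincreasing,
$$\lambda W+V_N(\lambda)\ge(1-K\varepsilon)[\lambda'W+V(\lambda')]\ge(1-K\varepsilon)C_*(W).$$

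If $\lambda<(1-\varepsilon)\lambda_1$, then $V_N(\lambda)\ge c_\varepsilon N$ for some $c_\varepsilon>0$. When $\lambda_1=\eta$, this follows from Theorem 1 with a fixed $P$ for which $R/W>(1-\varepsilon)\eta$. Otherwise it follows from $V_N(\lambda)\ge V_N(\lambda_1)\ge cN\delta_0^2$. By (16), $c_\varepsilon N\ge C_*(W)$ when $W/N$ is small. Hence $C_N(W)\ge(1-K\varepsilon)C_*(W)$. ∎

For $A>0$, the minimum of $\lambda W+A\lambda^{-1/2}$ over $\lambda>0$ is $(27A^2W/4)^{1/3}$. Combining this with the asymptotic equality in (15) gives the following.

**Corollary 1 (cubic law).** *Let $\tau^2=\min_x\zeta(x)/J(x)$. As $W\to0$, uniformly in $N$,*
$$C_N(W)\sim\left(\frac{3W}{2\pi^2\tau^2}\right)^{1/3}.\tag{17}$$
*Equivalently, the least power needed for a small rate $R$ is asymptotic to $\frac{2\pi^2}3\tau^2R^3$.*

Write $W_*(R)$ for the inverse of $C_*$. By Theorem 2, it is the limit as $N\to\infty$ of the least power needed for rate $R$. By (15), $W_*(R)\le\frac{2\pi^2}3\tau^2R^3$ for every $R$.

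### D. Physical interpretation

Consider a small relative modulation of the concentration at frequency $\omega$. The binding events report it with a signal-to-noise ratio proportional to $NJ$, and it dissipates power proportional to $NJ\rho_x(\omega)$. The factor $NJ$ cancels, which explains why $N$ is absent from (14). Slow modulations are cheap because the receptors follow them almost reversibly. Water-filling assigns the signal-to-noise ratio $\big(1/(2\lambda\rho_x(\omega))-1\big)_+$ to frequency $\omega$, and $\lambda$ is the marginal number of nats per $kT$.

In a Gaussian model, $\lambda$ would fall to $1/2$ as the power grew. Theorem 1 shows that rare pulses from $x_{\mathsf L}$ to $x_{\mathsf H}$ earn up to $\eta>1/2$ nats per $kT$. Water-filling therefore stops at $\lambda=\eta$, and further power goes into pulses. The least energy per nat, $W_*(R)/R$, rises from $0$ to $1/\eta$. The converse shows that, to leading order, no other use of the receptor's nonlinearity or memory does better.

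### E. Partially observed receptors

Now fix $N$, and let the receiver see only $Z(t)=f(\mathbf Y(t))$, for a function $f$ on $\mathcal Y^N$. Define $C_{N,f}(W)$ as before, with $Z$ in place of $\mathbf Y$.

We assume that *some nonempty level set of $f$ induces a connected subgraph* of the population's state graph. If $f$ counts open channels, this holds whenever the closed states of one receptor induce a connected subgraph.

For integer $\ell$, let $F_\ell(x)$ be the Fisher information about $\log x$ in a stationary record of $Z$ of length $\ell$.

**Theorem 3.** *Under this assumption, $F(x)=\lim_{\ell\to\infty} F_\ell(x)/\ell$ exists, and*
$$\lim_{W\to0}\frac{C_{N,f}(W)^3}W=\frac3{2\pi^2}\max_{x_{\mathsf L}\le x\le x_{\mathsf H}}\frac{F(x)}{N\zeta(x)}.\tag{18}$$

The proof is in the Appendix. Under full observation $F=NJ$, and (18) reduces to (17). Thus, at low power, the information gap raised in [1] is determined by the loss of Fisher information.

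### F. Examples

*Example 1 (two-state receptor).* Let the binding and unbinding rates be $k_+x$ and $k_-$. There is one nonzero eigenvalue, $k_+x+k_-$, so the maximum in (13) is at $x_{\mathsf H}$. Put $\gamma=k_+x_{\mathsf H}+k_-$ and $2\lambda=1/\sin^2\phi$. The integrand in (13) vanishes above $\Omega=\gamma\tan\phi$. The point of slope $\lambda$ on the graph of $C_*$ is
$$W=-V'(\lambda)=\frac1\pi\int_0^\Omega\Big(\frac1{2\lambda}-\rho\Big)d\omega=\frac\gamma\pi(\phi-\sin\phi\cos\phi),$$
$$R=V+\lambda W=-\frac1{2\pi}\int_0^\Omega\log(2\lambda\rho)\,d\omega=\frac{\gamma\phi}\pi.$$
Eliminating $\phi$ gives Kepler's equation with eccentricity one:
$$W_*(R)=R-\frac\gamma{2\pi}\sin\frac{2\pi R}\gamma,\qquad0\le R\le\frac\gamma{2\pi}\arccos\Big(1-\frac1\eta\Big).\tag{19}$$
For larger $R$, the graph continues along its tangent, which has slope $1/\eta$. △

*Example 2 (ACh).* Take the rates of [1], with $q_{21}=2/3$, and the range $[10^{-7},10^{-5}]$ mol/L. At $x_{\mathsf H}$, the equilibrium weights of $(\mathsf C_5,\mathsf C_4,\mathsf C_3,\mathsf O_2,\mathsf O_1)$ are $(1,\,0.5,\,0.625,\,18.75,\,0.0025)$. This gives $J\approx168.2\ \mathrm s^{-1}$ and $\zeta=\langle\tilde n,\mathcal G^{-1}\tilde n\rangle\approx2.98\times10^{-4}$ s. Hence
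$$W_*(R)\le1.17\times10^{-5}R^3,$$
with $R$ in nats/s and $W_*$ in $kT$/s.

For scale, [1] found a capacity of 66 bits/s for channelrhodopsin. A large ACh population can carry that rate for less than $1.2\,kT$/s in total. Here $\eta\approx0.793$, so the IID inputs of Theorem 1 need more than $57\,kT$/s.

The closed states of ACh are connected, so Theorem 3 applies to the number of open channels. The open probability varies with $x$. The Cramér–Rao inequality, applied to the time average of $Z$, therefore gives $\max F>0$. The current thus obeys a cubic law, although no sensitive transition opens or closes a channel. △

## IV. Discussion

For ligand-gated receptors with detailed balance, the capacity at small power per receptor depends only on the relaxation spectrum (5) and the contrast $x_{\mathsf H}/x_{\mathsf L}$. At low rates the energy per nat falls as $R^2$. This is consistent with the bound of [4], whose hypothesis of abrupt switching excludes the slow, continuous waveforms of Lemma 3.

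The results have several limitations. We count only dissipation in the receptors. Producing the concentration waveform and decoding the output have their own costs, which may be much larger [9]. The pulses responsible for the linear part of $C_*$ also require rapid changes of concentration, although the cubic law does not.

Detailed balance excludes the irreversible cycle used for channelrhodopsin in [1], and our estimates need $x_{\mathsf L}>0$. We do not determine the capacity when $W$ is comparable to $N$, and we give no rate of convergence. Under partial observation, we treat only the limit $W\to0$ with $N$ fixed.

## Appendix

### A. Preliminary estimates

All fluxes lie in a compact subset of $(0,\infty)$, so $\sigma$ is comparable to $\sum_e(j_e^+-j_e^-)^2$. Also
$$j_e^+-j_e^-=j_e^0\,(p_y/\mu_y^x-p_{y'}/\mu_{y'}^x).$$
As the graph is connected, it follows that $|p-\mu^x|\le K\sqrt\sigma$.

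Define the *lagged concentration* $b=b(p)$ by $\mu^b\cdot n=p\cdot n$. The derivative of $\mu^b\cdot n$ with respect to $\log b$ is a positive variance. Since $p_y\ge c$, the function $b(p)$ is Lipschitz and takes values in a compact subset of $(0,\infty)$. Consequently,
$$|x-b|+|p-\mu^b|+|\dot p|+|\dot b|\le K\sqrt\sigma.\tag{20}$$
We extend $b(\cdot)$ and $b_e(\cdot)$ from $\{p:p_y\ge c\}$ to Lipschitz functions on $\mathbb R^{\mathcal Y}$, without enlarging their ranges.

On an interval $[0,T]$, write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product. Put $\omega_k=\pi k/T$, and let $e_0=T^{-1/2}$ and $e_k=\sqrt{2/T}\cos\omega_kt$ for $k\ge1$.

**Lemma 4.** *If $\dot h=-\gamma(h-g)$ on $[0,T]$, with $\gamma>0$ and any initial value, then*
$$\|h-g\|^2\ge\sum_{k\ge1}\frac{\omega_k^2}{\gamma^2+\omega_k^2}\,(g,e_k)^2.$$

*Proof.* Let $\varphi(0)=\varphi(T)=0$. Integration by parts gives $(g,\dot\varphi)=(g-h,\dot\varphi-\gamma\varphi)$. Since $(\varphi,\dot\varphi)=0$,
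$$(g,\dot\varphi)^2\le\|g-h\|^2\big(\|\dot\varphi\|^2+\gamma^2\|\varphi\|^2\big).$$
Take $\dot\varphi=\sum_{k=1}^mt_ke_k$, so that the last factor is $\sum t_k^2(1+\gamma^2/\omega_k^2)$. Optimize over the $t_k$ and let $m\to\infty$. ∎

We also use the martingale central limit theorem [15]. Suppose that square-integrable vector martingales start at zero and satisfy the Lindeberg condition, and that their terminal predictable covariations tend to the identity in probability. Then their terminal values converge in law to a standard Gaussian vector.

### B. Proof of Lemma 2

Cut time into blocks of length $T=Ls\ge1$, where $L$ is a large integer. A final incomplete block does not affect rates. For a given waveform and block, let $E=N\int\sigma\,dt$ and $H=\lambda E$. Call the block *quiet* if $H\le H_0$, and *loud* otherwise.

We give the receiver a prefix-free description of some features of the waveform, using $\Lambda$ nats for a block. From the description we build a reference kernel for the output of each block, given its initial state. Let $D$ be the conditional divergence of the true kernel from this one. Revealing the description costs at most its expected length, so the Markov property gives
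$$I(X;\mathbf Y)\le\mathbb E\sum_{\rm blocks}(\Lambda+D).$$
It therefore suffices to show, for every waveform and block, that
$$\Lambda+D\le(1+\varepsilon)H+TV(\lambda)+\varepsilon L.\tag{21}$$
We choose $L$ first, then $H_0$, and then $\delta_0$.

**The description.** Shift the block to $[0,T]$, and let $\hat p(t)$ be a nearest point to $p(t)$ in $\delta\mathbb Z^{\mathcal Y}$. Since $\int\sigma=H\delta^2/s$, inequality (20) shows that $p$ varies by at most $K\delta\sqrt{LH}$ within the block. It also shows that the block average of $x$ is within $K\delta(1+\sqrt{LH})$ of $b(\hat p(0))$.

For each block we describe:

- whether it is quiet;
- the increment $\hat p(T)-\hat p(0)$;
- a point $x_0\in[x_{\mathsf L},x_{\mathsf H}]$ of the grid $x_{\mathsf L}+\delta L^{-1/2}\mathbb Z$, within $\delta L^{-1/2}$ of the block average of $x$.

The receiver knows $\hat p(0)$ from the earlier increments, and we encode $x_0$ relative to $b(\hat p(0))$. An integer $i$ has a prefix-free description of length $K\log(2+|i|)$. These items therefore take at most $K\log(2+L+H)$ nats. For large $L$, this is at most $\varepsilon H+\varepsilon L/2$ for all $H\ge0$.

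**Loud blocks.** Divide the block into pieces of length $\vartheta s$, where $1/\vartheta$ is an integer. Describe also the increments of $\hat p$ across these pieces, using at most $K(L/\vartheta)\log(2+H)$ further nats.

On the piece starting at $t_i$, use the reference concentrations $\hat b_e=b_e(\hat p(t_i))$. By (20),
$$N\sum_i\int_{t_i}^{t_i+\vartheta s}|p(t)-\hat p(t_i)|^2dt\le K(L+\vartheta^2H).$$
Now (8), (11) and $\lambda\ge(1+\varepsilon)\eta$ give $D\le H+K_\varepsilon(L+\vartheta^2H)$. Choose $\vartheta$ with $K_\varepsilon\vartheta^2\le\varepsilon/2$. Given $L$, choose $H_0$ so large that $\Lambda+K_\varepsilon L\le\varepsilon H/2$ for $H>H_0$. Then (21) holds.

**Quiet blocks.** Here $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$. They may depend on $\varepsilon,L,H_0$, but are uniform in $N$, $\lambda$ and the waveform. Evaluate $\mu,\mathcal G,\tilde n,J,\rho$ and $j_e^0$ at $x_0$, and put
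$$u=x/x_0-1,\qquad\beta=b/x_0-1,\qquad v=u-\beta.$$
We have $\int\sigma=O(\delta^2/s)$, so $\sigma=O(\delta^2)$ at some time in the block. Hence (20) gives, throughout the block,
$$\beta=O(\delta),\qquad p=\mu+O(\delta),\qquad\|v\|^2=O(\delta^2/s),\qquad\|u\|^2=O(1/N).\tag{22}$$

Let $A=\{t:|v(t)|>\sqrt\delta\}$ be the set of pulse times. Its measure is $|A|=O(\delta/s)=o(1)$. Put $E_A=N\int_A\sigma$ and $\tilde u=u-v1_A$, and define
$$u_k=\sqrt{NJ}\,(u,e_k),\qquad\tilde u_k=\sqrt{NJ}\,(\tilde u,e_k).$$
Then $u_k=O(1)$. Also $u_k-\tilde u_k=o(1)$, because $\int_A|v|\le|A|^{1/2}\|v\|$. The choice of $x_0$ gives $|u_0|\le K$.

*Step 1: the energy outside the pulses.* We claim that
$$\lambda\sum_{k\ge1}\rho(\omega_k)\tilde u_k^2\le\lambda(E-E_A)+o(1).\tag{23}$$
Write $p=\mu^b+\mu z$, with the product taken coordinatewise. By (20), $z$ and $\dot z$ are $O(\sqrt\sigma)$. The master equation reads
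$$\dot p=(\mu z)Q(b)+vx_0\,pQ^1.$$
Detailed balance gives $(\mu z)Q(x_0)=-\mu\,\mathcal Gz$ and $x_0\mu Q^1=\mu\,\mathcal Gn$. By (1), $\frac d{dt}\mu^b=\dot\beta\,\mu\tilde n+O(\delta\sqrt\sigma)$. Thus the mean-zero function $h=z+\beta\tilde n$ satisfies
$$\dot h=-\mathcal G(h-u\tilde n)+O(\delta\sqrt\sigma).$$

Let $\tilde h$ solve $\frac d{dt}\tilde h=-\mathcal G(\tilde h-\tilde u\tilde n)$ with $\tilde h(0)=h(0)$. On mean-zero functions, $e^{-t\mathcal G}$ decays exponentially. Young's convolution inequality therefore gives
$$\|h-\tilde h\|\le K\int_A|v|+O(\delta)\Big(\int\sigma\Big)^{1/2}=o(1)\Big(\int\sigma\Big)^{1/2}.\tag{24}$$

Put $g=h-\tilde u\tilde n$. Outside $A$ we have $g=z-v\tilde n$, and
$$j_e^\pm=j_e^0(1+O(\sqrt\delta)),\qquad j_e^+-j_e^-=j_e^0(g_y-g_{y'})+O(\delta\sqrt\sigma).$$
So $\langle g,\mathcal Gg\rangle=(1+o(1))\sigma$ there. On $A$ we have $g=z$. Since $T\ge1$,
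$$\sup|z|^2\le K(\|z\|^2+\|\dot z\|^2)\le K\int\sigma,$$
so $A$ contributes $o(1)\int\sigma$ to $\int\langle g,\mathcal Gg\rangle$. With (24), this yields
$$N\int\big\langle\tilde h-\tilde u\tilde n,\mathcal G(\tilde h-\tilde u\tilde n)\big\rangle\,dt\le E-E_A+o(1)E.$$
By Lemma 4, applied in each eigendirection, the left side is at least $\sum_k\rho(\omega_k)\tilde u_k^2$. As $\lambda E\le H_0$, this proves (23).

*Step 2: the divergence from a constant input.* Let $D_0$ be the divergence (8) with $\hat b_e=x_0$. Outside $A$, its integrand is $(1+o(1))Ju^2/2$. On $A$ we use (11), together with $b_e(p)=x_0+O(\delta)$ and $N|A|\delta^2=o(1)$. By Parseval's identity,
$$D_0\le\frac12\sum_{k\ge0}\tilde u_k^2+\lambda E_A+o(1).\tag{25}$$

*Step 3: Gaussian statistics.* For $k\ge1$, put $\alpha_k=(1-2\lambda\rho(\omega_k))_+$. By (6), $\alpha_k=0$ for $k>m:=\lceil KL\rceil$. Let $B(t)$ count all binding events, and for $1\le k\le m$ define
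$$\hat u_k=\frac1{\sqrt{NJ}}\int e_k\Big(dB-x_0\sum_ia(Y^i)\,dt\Big).\tag{26}$$
This is a martingale plus the drift $(NJ)^{-1/2}\int e_k\,x_0u\sum_ia(Y^i)\,dt$. By (22) and (4), the drift has mean $u_k+O(\delta)$ and variance $O(\delta^2)$.

The martingales have jumps of size $O(\delta)$, and their predictable covariations are
$$\frac1{NJ}\int e_ke_l\,x\sum_ia(Y^i)\,dt.$$
These have mean $1_{k=l}+O(\delta)$ and variance $O(\delta^2)$. Thus $(\hat u_k-u_k)_{k\le m}$ is asymptotically standard Gaussian along every sequence of quiet blocks with $\delta\to0$. The same holds for $(\hat u_k)_{k\le m}$ under the constant input $x_0$, started from the same initial law. Write $\mathbb E_0$ for expectation in that case.

*Step 4: the reference kernel.* Put $\Phi=\min\{M,\frac12\sum\alpha_k\hat u_k^2\}$. Take the kernel with density $e^\Phi/\mathbb E_0[e^\Phi\mid\mathbf Y(0)]$ relative to that of the constant input $x_0$. By Jensen's inequality,
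$$D\le D_0-\mathbb E\Phi+\log\mathbb E_0e^\Phi.$$
For fixed $M$, the functions $\Phi$ are uniformly bounded and uniformly Lipschitz in $\hat u$, so Step 3 applies to both expectations. Since $u_k=O(1)$, we can fix $M=M(L,H_0)$ so that truncation lowers the Gaussian mean by at most $1$. Therefore
$$\mathbb E\Phi\ge\frac12\sum\alpha_k(1+u_k^2)-1-o(1),\qquad\log\mathbb E_0e^\Phi\le-\frac12\sum\log(1-\alpha_k)+o(1).$$
Combining these with (25) gives
$$D\le K+\lambda E_A+\frac12\sum_{k\ge1}(1-\alpha_k)\tilde u_k^2+\frac12\sum_{k\ge1}\psi(2\lambda\rho(\omega_k))+o(1).$$
Since $1-\alpha_k\le2\lambda\rho(\omega_k)$, inequality (23) bounds the second and third terms together by $H+o(1)$. By monotonicity, the fourth term is at most $TU_{x_0}(\lambda)$. Hence
$$D\le H+TV(\lambda)+K+o(1),$$
where $K$ does not depend on $L$ or $H_0$. For large $L$ and then small $\delta$, this proves (21). ∎

### C. Proof of Lemma 3

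Again let $T=Ls$. Choose $x_*$ attaining the maximum in (13), and put
$$S_k=\Big(\frac1{2\lambda\rho_{x_*}(\omega_k)}-1\Big)_+,\qquad k\ge1.$$
Then $S_k\le KL^2$, and $S_k=0$ for $k>m=\lceil KL\rceil$. Choose $x_0$ in the input range, within $\sqrt\delta$ of $x_*$ and at least $\sqrt\delta$ from both ends. Then $\rho_{x_0}/\rho_{x_*}\to1$ uniformly in $\omega$. We evaluate all other quantities at $x_0$.

Let $G_k$ be independent standard Gaussians conditioned on $|G_k|\le M$. Their variance is at most $1$. Fix $M$ so that their differential entropy is at least $\frac12\log(2\pi e)-1/m$. Independently in each block, send $x=x_0(1+u)$, where
$$u=\frac1{\sqrt{NJ}}\sum_{k=1}^m\sqrt{S_k}\,G_k\,\check e_k,\qquad\check e_k=\sqrt{2/T}\,\sin\omega_kt.\tag{27}$$
This waveform is continuous across blocks, with $u=O(\delta)$ and $\dot u=O(\delta/s)$. It stays in the input range for small $\delta$. We ignore the exponentially decaying initial transient, which does not affect rates.

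*Energy.* Write $p=\mu^x+\mu z$. Then $\mu\dot z=(\mu z)Q(x)-\frac d{dt}\mu^x$, so exponential forgetting gives $z=O(\delta/s)$. It follows that
$$\dot z=-\mathcal Gz-\dot u\,\tilde n+O(\delta^2/s).$$
If $z^0$ solves this equation without the error term, then $z-z^0=O(\delta^2/s)$, and
$$\sigma=\langle z^0,\mathcal Gz^0\rangle+O(\delta^3/s^2).$$

The $G_k$ are independent and centered, within and across blocks, so their contributions to the expected quadratic form add. By Plancherel's theorem, the response to $\check e_k$, extended by zero, contributes $J\int\rho\,d\chi_k$. Here $\chi_k$ is the normalized energy spectrum of $\check e_k$, a probability measure with second moment $\omega_k^2$. Concavity of $\rho$ in $\omega^2$ bounds this contribution by $J\rho(\omega_k)$. Since $\lambda NT\delta^3/s^2=L\delta$, the long-run mean energy $\bar E$ per block satisfies
$$\lambda\bar E\le\sum_k\lambda\rho_{x_*}(\omega_k)S_k+o(1).$$

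*Information.* Define $\hat u_k$ by (26), with $\check e_k$ in place of $e_k$. The moment calculations in Step 3 show that, given the input, $\hat u_k$ has mean $\sqrt{S_k}G_k+o(1)$ and variance $1+o(1)$. Therefore $\sqrt{S_k}\,\hat u_k/(1+S_k)$ estimates $G_k$ with mean square error at most $(1+S_k)^{-1}+o(1)$. The Gaussian maximum entropy bound gives
$$I(G_k;\mathbf Y)\ge\tfrac12\log(1+S_k)-1/m-o(1).$$
By independence, these lower bounds add over modes and blocks. Subtracting the energy term, we obtain
$$TV_N(\lambda)\ge\frac12\sum_{k\ge1}\psi(2\lambda\rho_{x_*}(\omega_k))-1-o(1)\ge TV(\lambda)-K\log L-o(1).$$
The last step compares the sum with the integral over $\omega\ge\pi/T$, and uses $\rho\ge c\omega^2$ on the omitted interval. Divide by $T=Ls$, and take $L$ large and then $\delta$ small. ∎

### D. Proof of Theorem 3

The population is itself a receptor in the sense of Section II, with friction $N\zeta$ and dissipation $N\sigma$. We may therefore take $N=1$, so that $\delta=s^{-1/2}$.

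Conditioning on the initial state of a segment changes its information by at most $\log|\mathcal Y|$. Hence time sharing and (7) remain valid. Write $V_f$ for the analogue of $V_N$, and $\Theta=\sup_xF/\zeta$. As in Corollary 1, it suffices to prove
$$sV_f(\lambda)\to\frac{\sqrt{2\Theta}}{3\pi}\qquad(\lambda\to\infty).\tag{28}$$
On intervals of fixed length, jump counts have all exponential moments. This justifies the likelihood expansions below and, by dominated convergence, makes the Fisher informations of such intervals continuous in $x$.

**Fisher information.** Under a constant input $x$, the score for $\log x$ of the full path on $[0,\ell]$, given $Y(0)$, is
$$\mathcal M=B(\ell)-x\int_0^\ell a(Y)\,dt.$$
Let $\mathcal O=(Y(0),Z_{[0,\ell]},Y(\ell))$. In stationarity, define $\bar F_\ell=\|\mathbb E[\mathcal M\mid\mathcal O]\|_2^2\le J\ell$. By comparison,
$$F_\ell=\big\|\mathbb E[\mathcal M+\tilde n(Y(0))\mid Z_{[0,\ell]}]\big\|_2^2.$$

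Revealing an intermediate state splits the conditional score into two orthogonal terms, so $\bar F_\ell$ is subadditive. Thus $\bar F_\ell/\ell$ converges, and it decreases along $\ell=2^j$.

We show that $F_\ell/\ell$ has the same limit, by a forgetting argument of the kind used for hidden Markov models in [16]. Remove intervals of length $\lfloor\sqrt\ell\rfloor$ from both ends of $[0,\ell]$, and let $\mathcal M^\circ$ be the part of $\mathcal M$ accumulated in the middle. Then $\|\mathcal M-\mathcal M^\circ\|_2=O(\ell^{1/4})$ and $\|\mathcal M^\circ\|_4=O(\ell^{1/2})$.

Call $[i,i+1]$ *good* if $Y$ stays in the connected level set throughout it. This event is determined by $Z$. Conditionally on $Z$, the process $Y$ is Markov. Its weight matrix across a good interval is the exponential of the submatrix of $Q$ on the level set, whose entries lie in $[c,1]$. The conditional transition across that interval therefore contracts total variation by a factor $1-c$. This holds in either time direction, and also when the far endpoint is fixed.

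Let $\kappa$ be the smaller of the numbers of good intervals in the two removed pieces. As $(Y(0),Y(\ell))$ varies, the conditional law of the middle path changes by at most $2(1-c)^\kappa$ in total variation. By ergodicity, $\kappa\to\infty$ in probability. The Cauchy–Schwarz inequality now gives
$$\big\|\mathbb E[\mathcal M^\circ\mid\mathcal O]-\mathbb E[\mathcal M^\circ\mid Z_{[0,\ell]}]\big\|_2^2\le K\,\|(1-c)^\kappa\|_2\,\|\mathcal M^\circ\|_4^2=o(\ell).$$
Hence $F_\ell-\bar F_\ell=o(\ell)$, and $F$ exists. The functions $\bar F_{2^j}/(2^j\zeta)$ are continuous and decrease on a compact interval. Their maxima therefore tend to $\Theta$, and $\Theta$ is attained.

**Converse.** Fix $\ell$, and reveal the states $Y(i\ell)$ to the receiver. By monotonicity of $V_f$, we may restrict $s$ to multiples of $\ell$. We repeat the proof of Lemma 2. The description and Step 1 are unchanged, and the bound for loud blocks holds by data processing.

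In a quiet block, $\int\sigma=O(s^{-2})$, and hence $\|\tilde u-\beta\|=o(1)$. Put $\bar F=\bar F_\ell(x_0)/\ell$. On the $i$th interval of length $\ell$, let $\sigma_i$ be the integral of $\sigma$, and let $b_i=x_0(1+\beta_i)$ be the initial value of $b$. Let $\Psi_i$ be the score $\mathbb E[\mathcal M\mid\mathcal O]$ of this interval, computed at $x_0$. Let $\bar F_\ell[y]$ be its second moment under $x_0$, given initial state $y$.

Given $y$, let $P,P_i,P_0$ be the laws of the interval's observation under the inputs $x(\cdot)$, $b_i$ and $x_0$. By (20) and data processing, both the relative entropy and the $\chi^2$ divergence of $P$ from $P_i$ are $O(\sigma_i)$. Also
$$\frac{dP_i}{dP_0}=1+\beta_i\Psi_i+O(\delta^2)$$
in every $L^q(P_0)$ with $q<\infty$. For fixed $\theta\in(0,1)$, the variational formula for relative entropy gives
$$D(P\|P_0)\le\Big(1+\frac1\theta\Big)D(P\|P_i)+\frac1\theta\log\int\Big(\frac{dP_i}{dP_0}\Big)^{1+\theta}dP_0=\frac{1+\theta}2\bar F_\ell[y]\beta_i^2+O(\sigma_i+\delta^3).$$
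Average over $y$, whose law is $\mu+O(\delta)$, and sum over the $O(\delta^{-2})$ intervals. Since $\|\beta\|=O(1)$ and $\theta$ is arbitrary, (25) is replaced by
$$D_0\le\tfrac12\bar F\,\|\beta\|^2+o(1).$$

Now put $\alpha_k=(1-2\lambda J\rho(\omega_k)/\bar F)_+$, or $\alpha_k=0$ if $\bar F=0$. Statistics are needed only if some $\alpha_k>0$, and in that case $\bar F\ge c/L^2$. We use
$$\hat u_k=\bar F^{-1/2}\sum_ie_k(i\ell)\Psi_i.$$
Given the past, with current state $y$, the preceding estimates show that $\Psi_i$ has mean $\beta_i\bar F_\ell[y]+O(\delta^2+\sqrt{\sigma_i})$, variance $\bar F_\ell[y]+o(1)$, and bounded fourth moment.

The errors in the means contribute $O(\delta)$ to $\hat u_k$. The remaining drifts and covariations are sums of $\bar F_\ell[Y(i\ell)]$ with deterministic weights $O(1/T)$, so they concentrate by exponential forgetting. The fourth moment bound gives the Lindeberg condition. Thus Step 3 holds with $u_k=\bar F^{1/2}(\beta,e_k)$.

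Since $\bar F(1-\alpha_k)\le\min\{J,2\lambda J\rho(\omega_k)\}$ and $\|\tilde u-\beta\|=o(1)$, Step 4 and (23) give
$$D\le H+TU_{x_0}(\lambda J/\bar F)+K+o(1),$$
where $U_{x_0}(\infty)=0$. Using the asymptotic equality in (15) and letting $\varepsilon\to0$, we find
$$\limsup_{\lambda\to\infty}sV_f(\lambda)\le\frac{\sqrt2}{3\pi}\max_x\sqrt{\frac{\bar F_\ell(x)}{\ell\,\zeta(x)}}.$$
Letting $\ell=2^j\to\infty$ gives the upper bound in (28).

**Achievability.** We may assume $\Theta>0$. Put
$$\ell'=\ell+\sqrt\ell,\qquad\theta_\ell=\frac2{e^{\gamma_1\sqrt\ell}-1},\qquad F'=\frac{F_\ell(x_0)}{\ell'(1+\theta_\ell)}.$$
Choose $\ell$ large. Then, by continuity of $F_\ell$, choose an interior point $x_0$ with $F'/\zeta(x_0)\ge(1-\varepsilon)\Theta$.

Send (27) with $F'$ in place of $NJ$, and with $J\rho/F'$ in place of $\rho_{x_*}$ in the definition of $S_k$. The energy calculation holds with the same replacement.

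In each block, observe $Z$ on the complete windows of length $\ell$ starting at $t_i=i\ell'$. Let $\Psi_i$ now be the score of the $i$th window in the stationary model at $x_0$. We have $p=\mu^x+O(\delta/s)$ and $\dot u=O(\delta/s)$. Therefore, given the input, $\Psi_i$ has mean $F_\ell u(t_i)+O(\delta^2)$.

The covariances of the $\Psi_i$ decay at a uniform exponential rate, and at each fixed lag they converge to their stationary values. By the spectral gap, those values are at most $F_\ell e^{-\gamma_1\sqrt\ell\,|i-j|}$ in absolute value. It follows that
$$\hat u_k=\sqrt{F'}\,\frac{\ell'}{F_\ell}\sum_i\check e_k(t_i)\Psi_i$$
has conditional mean $\sqrt{S_k}G_k+o(1)$ and conditional variance at most $1+o(1)$. These are the only properties of $\hat u_k$ used in the proof of Lemma 3. Hence
$$\liminf_{\lambda\to\infty}sV_f(\lambda)\ge\lim_{\lambda\to\infty}sU_{x_0}(\lambda J/F')\ge\frac{\sqrt{2(1-\varepsilon)\Theta}}{3\pi}.$$
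Letting $\varepsilon\to0$ proves (28). ∎
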